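# The Cumulative Records That Slow Linear Learning Can Produce on Simple Contingent Schedules

Claude

*Autonomous unpublished manuscript*

*Linear learning models are considered in which the response set, the generalization gradient, and the simple contingent schedule are arbitrary. The learning rates lie between λθ and θ, with 0 < λ < 1 fixed and θ small. After an initial period, and on a scale of θ⁻¹ log θ⁻¹ responses, the possible cumulative records are characterized by one explicit inequality. A record that violates it has stretched-exponentially small probability in every model and on every schedule. Every record that satisfies it is approximated, with probability bounded away from zero, by a free-responding model whose parameters and schedule depend on θ. It is also shown that, on any simple contingent schedule, an individual organism's interresponse time distribution satisfies Norman's integral equation without its residual, with long-run mean square error at most 3/log θ⁻¹. This order is attained by fixed Weber's law gradients on schedules that depend on θ.*

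Norman (1966) asked how the distribution of interresponse times (IRT's) is governed by a *simple contingent* schedule, one that reinforces an IRT $y$ with a prescribed probability $u(y)$. His linear model leads to an integral equation that contains an unknown covariance. He estimated this residual when $u$ is nearly constant, and when temporal discrimination and the effect of nonreinforcement are both weak. He also observed that the sharp timing found under differential reinforcement of low rates lies outside the latter range.

The present paper treats the whole class of linear models and simple contingent schedules at once, and asks which courses of reinforcement a slow learner can display. Let reinforcement and nonreinforcement have learning rates $\theta$ and $\lambda\theta$, and measure time in units of $\theta^{-1}\log\theta^{-1}$ responses. Put $r=\lambda+(1-\lambda)p$, where $p$ is the local proportion of reinforced responses. It will be shown that, after an initial period and in the limit of small $\theta$, a function $r$ is possible if and only if

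$$r(t)\ge\Big(1-\frac{h}{T(t)}\Big)r(t-h)\qquad (h>0),$$

where $T(t)$ is the least $T$ such that

$$\int_{t-T}^{t}\Big[r(t)\log\frac{e}{r(t)}-r(s)\Big]ds=1 .$$

Here $r$ is set equal to $\lambda$ before observation begins. Neither the schedule nor the generalization gradient appears. Performance may improve abruptly, but it can deteriorate only gradually, at a rate limited by its own history.

The classical theory of slow learning (Norman, 1972) approximates a fixed model by a differential equation over a number of trials of order $1/\theta$. Börgers, Morales, and Sarin (2004) study the rules whose expected payoff rises on every trial, a property that severely restricts generalization. Related reinforced processes, with decreasing steps and a fixed kernel, are shown to converge by Benaïm, Cloez, and Panloup (2018), Mailler and Villemonais (2020), and Benaïm, Berah, and Germain (2026).

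A linear model can also be read as an asexual population with mean fitness $r$, and the closest methods come from that subject. The idea that a finite population acts as a cutoff is found in Brunet and Derrida (1997), and is applied to declining fitness by Rouzine, Brunet, and Wilke (2008). Rigorous limits on logarithmic scales are given by Durrett and Mayberry (2011), and, as Hamilton–Jacobi equations with extinction, by Jeddi (2026) and Champagnat, Méléard, Mirrahimi, and Tran (2026). Those papers find the limit of a specified model. Here the set of limits of all models is found, with no regularity assumption on generalization. The criterion resembles the one-sided inequalities that describe attainable sets for conservation laws (Ancona and Marson, 1998), and, as there, it expresses the fact that characteristics do not cross.

## I. LINEAR MODELS ON SIMPLE CONTINGENT SCHEDULES

On trial $n$ a response $y_n$ is drawn from a probability measure $\mu_n$ on an arbitrary measurable space. An event $e_n$ is then drawn from a distribution that depends only on $y_n$, and

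$$\mu_{n+1}=(1-\theta_{e_n})\mu_n+\theta_{e_n}K_{e_n},\qquad \lambda\theta\le\theta_e\le\theta, \tag{1}$$

where the $K_e$ are probability measures. Any such process, with any initial distribution, will be called a *linear model*. Throughout, $0<\lambda<1$ is fixed and

$$\ell=\log(1/\theta).$$

Integrals are written $\mu f$, and $E_n$ denotes expectation given the history before trial $n$. Put

$$r_n=\theta^{-1}E_n\theta_{e_n},\qquad D_nf=\theta^{-1}E_n[\mu_{n+1}f-\mu_nf].$$

In Norman's *free-responding model* the responses are IRT's. Nonreinforcement has rate $\lambda\theta$ and target $F_0$. Reinforcement of $y$ has rate $\theta$ and target $(1-\alpha)F_1+\alpha L(\cdot,y)$, where $\alpha<1$ and the gradient $L(\cdot,y)$ has mode $y$. With $p_n=\mu_nu$ we have $r_n=\lambda+(1-\lambda)p_n$ and $D_n=D(\mu_n)$, where, for $p=\mu u$,

$$D(\mu)=\lambda(1-p)F_0+(1-\alpha)pF_1+\alpha\int L(\cdot,y)u(y)\,\mu(dy)-[\lambda+(1-\lambda)p]\mu .$$

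Norman's Theorem 1 states that, if the densities of $F_0$ and $F_1$ are both positive on some interval, then $E[\mu_nf_1\cdots\mu_nf_k]$ converges for all bounded measurable $f_i$. His integral equation (Eq. 15) for $I=\lim E\mu_n$ is

$$D(I)=R,\qquad R=(1-\lambda)\lim_n\operatorname{cov}(p_n,\mu_n). \tag{2}$$

Thus $D_n$ measures the failure of the individual distribution $\mu_n$ to satisfy (2) with the residual $R$ deleted.

## II. GENERAL THEORY

### A. Linearization

Put $\epsilon=\theta/(1-\theta)$ and $m_e=\theta_e/[\epsilon(1-\theta_e)]$. Then $a\le m_e\le1$, where $a=\lambda(1-\theta)/(1-\lambda\theta)=\lambda+O(\theta)$. Define $Z_n$, up to a constant factor, by $Z_{n+1}=(1+\epsilon m_{e_n})Z_n$. Let $\nu_n=Z_n\mu_n$ and $Qf(y)=E[m_eK_ef\mid y]$. Then (1) gives

$$\nu_{n+1}=\nu_n+\epsilon m_{e_n}Z_nK_{e_n},\qquad E_n\nu_{n+1}=\nu_n(1+\epsilon Q). \tag{3}$$

Moreover $a\le Q1\le1$, and for $0\le f\le1$,

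$$r_n=\mu_nQ1+O(\theta),\qquad D_nf=\mu_nQf-(\mu_nQ1)(\mu_nf)+O(\theta). \tag{4}$$

This removal of the normalization is standard for particle systems (Del Moral, 2004; Tough, 2023).

**Lemma 1.** *Let $m\le n$, $0\le f\le1$, and $w>0$. Put $\sigma=(n-m)\epsilon$, $Y=\nu_m(1+\epsilon Q)^{n-m}f$, and $b=\epsilon e^{\sigma}Z_m$. Each of the following holds with probability at least $1-2e^{-w}$:*

*(a) $|\nu_nf-Y|\le b\sqrt{(n-m)w}$;*

*(b) provided $Qf\le f$, $\;|\nu_nf-Y|\le Y/3+6(1+\sigma)wb$.*

*Proof.* By (3), $Y_i=\nu_i(1+\epsilon Q)^{n-i}f$ is a martingale. Its increments are $X_i-E_iX_i$, where

$$X_i=(\nu_{i+1}-\nu_i)(1+\epsilon Q)^{n-i-1}f\in[0,b].$$

So (a) follows from the Azuma–Hoeffding inequality.

For $|\beta|\le1$ we have $E_i\exp(\beta X_i/b)\le\exp[(\beta+\beta^2)E_iX_i/b]$. Apply the maximal inequality to the resulting supermartingales for $\beta$ and $-\beta$, where $\beta>0$. With probability at least $1-2e^{-w}$,

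$$\max_j|Y_j-Y|\le\beta\sum_iE_iX_i+wb/\beta .$$

If $Qf\le f$ then $E_iX_i\le\epsilon Y_i$, so the sum is at most $\sigma\max_jY_j$. Taking $\beta=1/[4(1+\sigma)]$ gives (b). Q.E.D.

### B. The Integral Equation and the Law of Effect

The first theorem is an analogue of the fundamental theorem of Fisher (1930). Apart from an error of order $1/\ell$ per $1/\theta$ trials, every systematic change in behavior is accompanied by an increase in $r_n$.

**Theorem 1.** *Let $\theta$ be less than a suitable absolute constant. In any linear model, if $0\le f\le1$ and $\ell/\theta\le n\le n'\le n+\ell^2/\theta$, then with probability at least $1-\exp(-\theta^{-1/20})$,*

$$r_{n'}-r_n\ \ge\ 4\theta\sum_{i=n}^{n'-1}(D_if)^2-\frac{9\theta(n'-n)}{\ell}-\theta^{1/6}. \tag{5}$$

*Consequently*

$$\limsup_{k\to\infty}\frac1k\sum_{i\le k}E(D_if)^2\le\frac3\ell . \tag{6}$$

*Proof.* Fix $m$, and put

$$\pi_\sigma=\frac{\nu_me^{\sigma Q}}{\nu_me^{\sigma Q}1},\qquad \rho(\sigma)=\pi_\sigma Q1,\qquad d(\sigma)=\frac{d}{d\sigma}\pi_\sigma f=\pi_\sigma Qf-\rho\,\pi_\sigma f .$$

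Let $N$ take the value $g\ge 0$ with probability proportional to $\sigma^g\nu_mQ^g1/g!$, and let $f_g=\nu_mQ^gf/\nu_mQ^g1\in[0,1]$. Termwise differentiation gives

$$\sigma\rho=EN,\qquad \sigma(\sigma\rho)'=\operatorname{var}N,\qquad \sigma d=\operatorname{cov}(N,f_N).$$

(The positivity of the second expression is Hadamard's three-circles convexity.) Since $\operatorname{var}f_N\le1/4$,

$$4d^2\le\rho'+1/\sigma . \tag{7}$$

Divide $[n,n']$ into at most $10\ell$ blocks of at most $\ell/(9\theta)$ trials. For each block take $m$ to lie $\lceil\ell/(8\epsilon)\rceil$ trials before its beginning. Then $\sigma_i=(i-m)\epsilon\in[\ell/8,\ell/4]$ throughout the block.

Apply Lemma 1(a), with $w=\theta^{-1/10}/\ell$, to $1,f,Q1,Qf$ and to every $i$. The total exceptional probability is less than $\exp(-\theta^{-1/20})$, and each error is at most $\theta^{1/5}Z_m$. The operators $(1+\epsilon Q)^{i-m}$ and $e^{\sigma_iQ}$ differ in norm by at most $\epsilon\sigma_ie^{\sigma_i}$. Hence, by (4),

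$$r_i=\rho(\sigma_i)+O(\theta^{1/5}),\qquad D_if=d(\sigma_i)+O(\theta^{1/5}).$$

Integrate (7) over each block and add. Since $d'$ is bounded, the total error is $O(\ell^2\theta^{1/5})$, and (5) follows. For (6), take $n'-n=\lfloor\ell^2/\theta\rfloor$ and use $r_{n'}-r_n\le1$ and $|D_if|\le1$. Q.E.D.

### C. The Growth of a Rare Response

The following lemma will be needed twice. Here and below, numbers of trials are rounded without comment.

**Lemma 2.** *Let $0<\delta<1$ and $0<\gamma\le\ell$. Let $V_n\ge0$ be adapted, with $V_{n+1}=(V_n+\chi_n)/(1+\epsilon m_n)$ and $\chi_n,m_n\in[0,1]$. Suppose that, before a stopping time $\tau$,*

$$E_n\chi_n\ge\epsilon\,[(E_nm_n+2\delta)V_n+\gamma/\ell].$$

*There is $c=c(\delta)>0$ such that, for fixed $h>0$ and $k=2h\ell/\theta$,*

$$P(\tau>k,\ V_k\le\theta^{-ch})\le2e^{-c\gamma h}+o(1)\qquad(\theta\to0).$$

*Proof.* Put $\kappa=6/\delta$. Dropping subscripts,

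$$\frac{\kappa+V_n}{\kappa+V_{n+1}}\le\Big(1-\frac{\chi}{\kappa+V+1}\Big)\Big(1+\frac{\epsilon m(V+\chi)}{\kappa+V+\chi}\Big)\le1+\frac{\epsilon mV}{\kappa+V}-\frac{(1-2\epsilon)\chi}{\kappa+V+1}.$$

For small $\theta$ and $n<\tau$, the conditional expectation is at most

$$1-\epsilon\,\frac{\delta V+\gamma/(2\ell)}{\kappa+V}.$$

The last fraction is always at least $\gamma/(2\kappa\ell)$, and it is at least $\delta/(\kappa+1)$ when $V\ge1$.

Thus $U_n=1_{\{\tau>n\}}/(\kappa+V_n)$ is a supermartingale with $EU_{k/2}\le\kappa^{-1}e^{-\gamma h/(2\kappa)}$. By the maximal inequality, $V_n\ge1$ for $k/2\le n<\tau$, except with probability at most $2e^{-\gamma h/(2\kappa)}$. The expectation of $U_k$ off this exceptional event is $O(\theta^{\delta h/(\kappa+1)})$. Markov's inequality completes the proof, with $c=\delta/(2\kappa+2)$. Q.E.D.

## III. THE POSSIBLE CUMULATIVE RECORDS

### A. The Criterion

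Fix $A>0$, and let $\|\cdot\|$ be the supremum norm on $[0,A]$. The cumulative record beginning at trial $n$ is

$$z_n(t)=\frac1\ell\sum_{n\le i<n+t\ell/\theta}\theta_{e_i}.$$

In the free-responding model this is $\lambda t$ plus $(1-\lambda)\theta/\ell$ times the number of reinforcements received.

Any limit of such functions has $z(0)=0$ and all its difference quotients in $[\lambda,1]$. A function on $[0,A]$ with these properties will be called a *record*. It is extended by $z(t)=\lambda t$ for $t<0$. A point $t<A$ is *regular* if $z'(t)$ exists.

Let $\psi(v)=v\log(e/v)$. This function is strictly concave on $[0,\infty)$, with maximum $\psi(1)=1$. For regular $t$, let $T(t)$ be the least $T>0$ for which

$$T\psi(z'(t))-[z(t)-z(t-T)]=1 .$$

Such a $T$ exists because $\psi(\lambda)>\lambda$. Indeed, for $0<t<A$,

$$t-T(t)>t_0:=-\frac{2+A}{\lambda\log(1/\lambda)} .$$

The record is *admissible* if, whenever $h>0$ and both $t$ and $t-h$ are regular,

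$$z'(t)\ge\Big(1-\frac h{T(t)}\Big)z'(t-h). \tag{8}$$

**Theorem 2.** *(i) If the record $z$ is not admissible, there are $\delta,c,C>0$ such that, for every $\theta<c$, every linear model, and every $n\ge C\ell/\theta$,*

$$P(\|z_n-z\|\le\delta)\le\exp(-\theta^{-c}).$$

*(ii) For every $\delta>0$ there are $c,C>0$ with the following property. For each $\theta<c$ there is a free-responding model, on a schedule that reinforces exactly the IRT's in an interval, such that for every admissible $z$ and every $n\ge C\ell/\theta$,*

$$P(\|z_n-z\|\le\delta)\ge c .$$

Thus a single organism on a single schedule approximates every admissible record with non-negligible frequency. The models in (ii) satisfy the hypotheses of Norman's Theorem 1, but they have $\alpha$ near 1 and very broad gradients. The theorem describes the class of linear models, and a particular gradient may permit fewer records.

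In both parts of the proof, "time $t$" means trial $n+t\ell/\theta$, and $z^\theta(t)=\ell^{-1}\log Z(t)$. Since $\log(1+\epsilon m_e)=\theta_e+O(\theta^2)$, we have $z_n(t)=z^\theta(t)-z^\theta(0)+o(1)$.

### B. Necessity

The response set and the kernel $Q$ will enter only through the numbers

$$W_g(i)=\nu_iQ^g1,\qquad g=0,1,\dots$$

These increase with $i$, and satisfy $W_0=Z$ and $aW_g\le W_{g+1}\le W_g$. By (3), $E_iW_g(i+1)=W_g(i)+\epsilon W_{g+1}(i)$, a recursion that is the same for every model.

Fix a time interval $[s_0,A]$, and choose $w\ge\ell^2$ with $w=\theta^{-o(1)}$. Call a history *typical* if Lemma 1(b) holds for all $f=Q^g1$ with $g\le\ell^2$, and for all pairs of trials in the interval. For small $\theta$, atypical histories have probability at most $\theta^{-3}e^{-w}$. Put

$$\phi^\theta(x,t)=\ell^{-1}\log\max\{W_{\lfloor x\ell\rfloor}(t),\ \theta Z(t)\},\qquad x\ge0 .$$

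**Lemma 3.** *Consider any sequence of linear models and typical histories with $\theta\to0$, normalized so that $z^\theta$ is constant at one fixed time. Along a subsequence, $(\phi^\theta,z^\theta)$ converges locally uniformly to a Lipschitz pair $(\phi,\hat z)$. The function $\phi$ is nonincreasing in $x$, $\phi(0,\cdot)=\hat z$, $\phi\ge\hat z-1$, and for $s_0\le t-h<t\le A$,*

$$\max\{\phi(x,t),\ \hat z(t-h)+h-1\}=\max_{v\ge0}\,[\phi(x+vh,t-h)+h\psi(v)]. \tag{9}$$

*Proof.* The bounds on $W_{g+1}/W_g$ control the variation in $x$. Lemma 1(b) gives $0\le\phi^\theta(x,t)-\phi^\theta(x,t-h)\le h+o(1)$. So a convergent subsequence exists, and only (9) needs proof.

Let $g=\lfloor x\ell\rfloor$ and $k=h\ell/\theta$. The forecast of $W_g(t)$ in Lemma 1 is

$$Y=\sum_j\binom kj\epsilon^jW_{g+j}(t-h).$$

The terms decrease geometrically for $j>2h\ell$. For $j=vh\ell$ with $v\le2$, Stirling's formula gives $\ell^{-1}\log[\binom kj\epsilon^j]=h\psi(v)+o(1)$. Also $\ell^{-1}\log[6(1+\sigma)wb]\to\hat z(t-h)+h-1$.

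By Lemma 1(b), $\ell^{-1}\log W_g(t)$ and $\ell^{-1}\log Y$ therefore have the same limit after truncation from below at $\hat z(t-h)+h-1$. The first limit is the left side of (9), since $\hat z(t)\le\hat z(t-h)+h$. The second is the right side, since $\max\psi=1$. Q.E.D.

Let $O=\{(x,t):\phi(x,t)>\hat z(t)-1,\ t>s_0\}$. A *segment of speed $v$* is a piece of a line $s\mapsto(x+v(t-s),s)$. At a point of $O$, the left side of (9) equals $\phi(x,t)$ whenever $h<\phi(x,t)-\hat z(t)+1$. It follows that

$$\phi-s\psi(v)\ \text{ is nondecreasing in } s \text{ along any segment of speed } v \text{ in } O. \tag{10}$$

Call a segment in $O$ *tight* if this function is constant on it. Three facts follow from (9).

1. *From every point of $O$ a tight segment runs backward in time.* Take $h$ small and a maximizing $v\le1$, and use (10).
2. *Two tight segments joined end to end at a point of $O$ have the same speed.* Otherwise take a short piece of duration $h$ from each. Along the chord $\phi$ gains $h\psi(v_1)+h\psi(v_2)<2h\psi((v_1+v_2)/2)$, contrary to (10).
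3. *If $\hat z'(t)$ exists, a tight segment ending at $(0,t)$ has speed $\hat z'(t)$.* Let $(x,s)$ be a nearby point on it. For $t'$ near $t$, (9) gives $\hat z(t')\ge\phi(x,s)+x\log[e(t'-s)/x]$, with equality at $t'=t$. (The last term is zero if $x=0$.) So $\hat z'(t)=x/(t-s)$.

By the first two facts, a tight segment continues backward in a straight line for as long as that line remains in $O$.

*Proof of Theorem 2(i).* Suppose the conclusion fails. Then for each $j$ there are $\theta<1/j$, a model, and $n\ge j\ell/\theta$ with

$$P(\|z_n-z\|\le1/j)>\exp(-\theta^{-1/j}).$$

Take $s_0=t_0$ and $w=\theta^{-1/j}+\ell^2$. For large $j$ this event contains a typical history. Apply Lemma 3 with $z^\theta(0)=0$. The limit $\hat z$ equals $z$ on $[0,A]$. Since its slope is at least $\lambda$, we have $\hat z\le z$ on $[t_0,0]$.

Let $t\in(0,A)$ be regular, and put $v=z'(t)$. As long as the line of speed $v$ through $(0,t)$ is tight, the value of $\phi$ on it is $z(t)-(t-s)\psi(v)$. By the definition of $T(t)$, this exceeds $z(s)-1\ge\hat z(s)-1$ for $s>t-T(t)$. So the line lies in $O$ and is tight for $t-T(t)<s\le t$.

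Suppose (8) fails for regular points $t_1<t_2$. Then $z'(t_1)>z'(t_2)$, so $t_1>0$. With $S=t_2-T(t_2)$, the failure reads

$$(t_1-S)z'(t_1)>(t_2-S)z'(t_2).$$

Thus the lines through $(0,t_1)$ and $(0,t_2)$ cross at a time $s^*\in(S,t_1)$. On $[s^*,t_1]$ the first has the smaller $x$ coordinate. Since $\phi$ is nonincreasing in $x$, it lies in $O$ there, and is therefore tight. It meets the earlier part of the second line at a point of $O$, and their speeds differ. This contradicts the second fact. Hence $z$ is admissible. Q.E.D.

### C. Sufficiency

**The target.** Fix an admissible $z$ and $0<\eta\le1$. The function $\zeta(t)=(1+\eta)z(t/(1+\eta))$ is within $2\eta A$ of $z$ on $[0,A]$. In this part, "regular" refers to $\zeta$. For regular $t$ put

$$\Phi(s,t)=(t-s)\psi(\zeta'(t))-\zeta(t)+\zeta(s).$$

Let $S_1(t)$ and $S(t)$ be the largest $s<t$ at which $\Phi(s,t)$ equals $1$ and $1+\eta$, respectively. Then $S(t)<S_1(t)\le t-1$. For regular $t$ and $t'$, admissibility becomes

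$$(t-s)\zeta'(t)\le(t'-s)\zeta'(t')\qquad\text{if } S(t')\le s<t<t'. \tag{11}$$

Define the relatively open set

$$\Omega=\{(x,s):\ S_1(t)<s<t,\ \ 0\le x<(t-s)\zeta'(t)\ \text{ for some regular } t\in(0,A)\},$$

and the function

$$H(x,h)=\max_{v\ge0}\,[h\psi(v)+(vh-x)^+\log\lambda]=\int_0^h\operatorname{median}(\lambda,x/\sigma,1)\,d\sigma .$$

Both $H$ and its increments in $h$ are nondecreasing in $x$, and $H(vh,h)=h\psi(v)$ for $\lambda\le v\le1$. On $\Omega$ we have $s>t_0$ and $x<b:=A-t_0$.

**Lemma 4.** *$S$ is nondecreasing. If $(x,s)\in\Omega$, $t$ is regular, and $S(t)\le s\le t$, then*

$$H(x,t-s)\le1+\zeta(t)-\zeta(s).$$

*Proof.* Let $t'$ be regular and $S(t')\le s<t'$. Put $x'=(t'-s)\zeta'(t')$ and

$$\Psi(t)=H(x',t-s)-\zeta(t)+\zeta(s). \tag{12}$$

By (11) and the integral form of $H$, $\Psi$ is nondecreasing on $[s,t']$. For regular $t\in(s,t')$ this gives $\Phi(s,t)\le\Psi(t)\le\Psi(t')=\Phi(s,t')$. The last quantity is less than $1+\eta$ if $s>S(t')$, so $S(t)\le S(t')$.

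For the second assertion choose $t'$ as in the definition of $\Omega$, so that $x<x'$ and $\Psi(t')<1$. If $t\le t'$ then $\Psi(t)\le\Psi(t')$. If $t>t'$, then $S\le s$ throughout $[t',t]$, and (11) shows that $\Psi$ is nonincreasing there. In both cases $\Psi(t)<1$. Q.E.D.

**The model.** Let $B=\lceil b\ell\rceil$. For $g=0,\dots,B$, let *band $g$* consist of the IRT's in $(\theta^{-2(B-g)},\theta^{-2(B-g+1)}]$. Bands $1,\dots,B$ are reinforced. Let $F_1$ choose one of these bands uniformly, and then an IRT uniformly within it. For a parameter $\Gamma\le\ell$ put

$$\omega=\Gamma\theta/\ell,\qquad\alpha=1-\omega,\qquad\mu_1=F_0=\omega F_1+(1-\omega)\,\mathrm{Unif}(\text{band }0).$$

For $y$ in band $g\ge1$, let the density of $L(\cdot,y)$ decrease linearly from its mode at $y$ to zero at the top of band $g-1$. It puts mass at least $1-2\theta^2$ in band $g-1$.

Consider the *ideal* model, in which that mass is 1. Start both models from the same state. While their responses fall in the same bands, their band probabilities differ by at most $2\theta^2$ in total variation. So they can be coupled to give the same record for $O(\ell/\theta)$ trials, with probability $1-o(1)$. It suffices to study the ideal model, and to regard the bands as its responses.

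In it $\mu_i=\omega F_1+(1-\omega)\tilde\nu_i/Z_i$. A response in band $g\ge1$ adds mass $\epsilon Z_i$ to $\tilde\nu$ at $g-1$, and a response in band 0 adds $a\epsilon Z_i$ at 0. Independently of the past, each trial is a *seed* with probability $\omega$, and its response is then drawn from $F_1$. Otherwise the response is drawn from $\tilde\nu_i/Z_i$.

Put $s_0=S(t_0)$. Choose $h_0>b$ so large that $\lambda h_0-b\log(eh_0/b)>3$. Let $\mathcal C$ be the event that every seed at a time $s\in[s_0-h_0,A]$ has its band $g$ such that $(g/\ell,s)\in\Omega$. For a constant $C$,

$$P(\mathcal C)\ge e^{-C\Gamma}\ge\theta^{C}. \tag{13}$$

Given $\mathcal C$, the seeds are still independent of the past. On each trial their total probability is at most $\omega$, and each permitted band has probability at least $\omega/B$. Normalize $Z$ by $z^\theta(s_0)=\zeta(s_0)$.

**Lemma 5.** *Let $\theta\to0$ and $\Gamma\to\infty$ with $\Gamma\le\ell$. Given $\mathcal C$, and for any states of the above form at time $s_0-h_0$, $z^\theta\to\zeta$ uniformly on $[s_0,A]$ in probability.*

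*Proof.* "With high probability" will mean with conditional probability tending to 1.

*Step 1: the seeds take hold.* Fix rational $s$ and positive rationals $x,h,\delta$ such that $\delta<1/3$ and the rectangle $[x+6h,x+7h]\times[s,s+2h]$ lies in $\Omega$. We claim that, with high probability, either $r_i>1-3\delta$ at some time in $[s,s+2h]$, or

$$\phi^\theta(x,s+2h)\ge z^\theta(s+2h)-1+c(\delta)h-o(1). \tag{14}$$

Call the mass deposited by seeds in the rectangle generation 0. Call the mass deposited by a draw from generation $j$ generation $j+1$. A single deposit is drawn with probability at most $\epsilon$ on each later trial. So the expected number of deposits of generation $j$ in $k=2h\ell/\theta$ trials is at most $\omega k\binom kj\epsilon^j$. For $j=\lfloor6h\ell\rfloor-2$ this tends to zero, because $2e<6$. Until such a deposit occurs, the whole family lies in reinforced bands above $x\ell$.

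Let $\epsilon Z_iV_i$ be the mass of the family, and let $\chi_i$ indicate an addition to it. Then

$$E_i\chi_i\ge(1-\omega)\epsilon V_i+\omega\lfloor h\ell\rfloor/B .$$

Stop at the first deposit of generation $j$, or when $r_i>1-3\delta$. The conditional mean of $m_{e_i}$ is $r_i+O(\theta)$, so Lemma 2 applies with $\gamma=\Gamma h/(2b)\to\infty$. Since $Q^g1\ge(1-\omega)^g$ on the bands $g,\dots,B$, (14) follows.

*Step 2: the lower bound.* Take $w=\ell^2$. By (13), the following also hold with high probability:

- the history is typical;
- (5) holds for all pairs of trials in $[s_0,A]$;
- every increment of $z^\theta$ is within $o(1)$ of the corresponding sum $(\theta/\ell)\sum r_i$, by Azuma's inequality.

Suppose that $z^\theta$ falls below $\zeta$ by a fixed amount, with probability bounded away from zero along some sequence. By diagonal selection, choose histories on which this happens, and on which these three statements and each of the countably many conclusions of Step 1 eventually hold. Let $(\phi,\hat z)$ be a limit given by Lemma 3. It suffices to show that $\hat z\ge\zeta$.

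First,

$$(x_0,t)\in\Omega\ \text{ and }\ \hat z'(t)<1\quad\text{imply}\quad(x_0,t)\in O. \tag{15}$$

To see this, choose a rational $\delta$ with $\hat z'(t)<1-4\delta$. Choose rational $x>x_0$ and $h<\delta/40$ such that $t+h<A$ and $[x+6h,x+7h]\times[t-3h,t]\subset\Omega$. Let $s\in(t-3h,t-2h)$ be rational. By (5), the first alternative of Step 1 would give $r_i\ge1-3\delta-36h-o(1)$ throughout $[t,t+h]$, contrary to the choice of $\delta$. Hence (14) holds in the limit. Letting $s\uparrow t-2h$ gives $\phi(x_0,t)\ge\phi(x,t)>\hat z(t)-1$.

Now let $t\in(0,A)$ be regular, and let $0\le v<\zeta'(t)$. For $S_1(t)<s<t$ the point $(v(t-s),s)$ lies in $\Omega$. The Lipschitz function $s\mapsto\phi(v(t-s),s)$ has derivative at least $\psi(v)$ almost everywhere. In $O$ this is (10). Outside $O$ the function equals $\hat z-1$, so its derivative is almost everywhere $\hat z'$, which is 1 by (15).

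Integrate, use $\phi\ge\hat z-1$, and let $v\uparrow\zeta'(t)$. Since $\Phi(S_1(t),t)=1$, the result is

$$(\hat z-\zeta)(t)\ge(\hat z-\zeta)(S_1(t)).$$

We have $\hat z\ge\zeta$ on $[s_0,0]$, where $\zeta'=\lambda$, and $S_1(t)\le t-1$. Induction over unit intervals gives $\hat z\ge\zeta$ on $[s_0,A]$. Thus $z^\theta\ge\zeta-o(1)$ with high probability.

*Step 3: the initial state is forgotten.* There are no seeds before $t_0$, and each descent lowers the band number. So the expected mass of $\tilde\nu$ in reinforced bands at time $s_0$ is at most

$$Z(s_0-h_0)\sum_{j<B}\binom{h_0\ell/\theta}{j}\epsilon^j=Z(s_0-h_0)\,\theta^{-b\log(eh_0/b)+o(1)}.$$

Meanwhile $Z$ has grown by a factor of at least $\theta^{-\lambda h_0+o(1)}$. With high probability this mass is less than $\theta^2Z(s_0)$, and none of it is drawn during $[s_0,A]$. In particular $z^\theta=\zeta+o(1)$ on $[s_0,t_0]$.

*Step 4: the upper bound.* Assume that $z^\theta\le\zeta+o(1)$ on $[s_0,t^*]$ with high probability, where $t^*\ge t_0$. We extend this to $\min(t^*+1,A)$. Finitely many extensions will complete the proof.

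Choose regular points $t_0<t_1<\dots<t_k$ with spacing at most $\delta<1/2$, the last lying within $\delta$ below the new endpoint. Put $s_j=S(t_j)$ and $x_j=(t_j-s_j)\zeta'(t_j)$. By Lemma 4, $s_{j-1}\le s_j<t_{j-1}$. Define $\zeta_0=\zeta(t_0)$ and

$$\zeta_j=\zeta_{j-1}+H(x_j,t_j-s_j)-H(x_j,t_{j-1}-s_j).$$

The monotonicity of (12) and the integral form of $H$ give

$$\zeta(t_j)-\zeta(t_{j-1})\le\zeta_j-\zeta_{j-1}\le(t_j-t_{j-1})\,\zeta'(t_j)/(1-\delta).$$

By (11), $\zeta'(t)+t$ is nondecreasing, so Riemann sums for $\zeta'$ have error $O(\delta)$. Thus $0\le\zeta_j-\zeta(t_j)=O(\delta)$. Take $\delta$ so small that this difference is at most $\eta/2$.

For bookkeeping only, part of $\tilde\nu$ will be marked as discarded. At time $s_0$ discard all mass in reinforced bands. At time $s_j$, $j\ge1$, discard all mass in bands above $x_j\ell$. Descendants of discarded mass are also discarded. Let $\bar\nu$ be what remains, and put

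$$\Lambda_N(g)=\sum_i\binom Ni\epsilon^ia^{(i-g)^+}.$$

This is nondecreasing in $N$ and $g$. By Stirling's formula,

$$\ell^{-1}\log\Lambda_{h\ell/\theta}(x\ell)=H(x,h)+o(1), \tag{16}$$

uniformly for bounded $x$ and $h$. For $s_j\le s\le t_j$ let $U_j(s)=\bar\nu(s)\Lambda_{(t_j-s)\ell/\theta}$. We show by induction on $j$ that, with high probability,

$$\max_{s_j\le s\le t_j}U_j(s)\le\theta^{-\zeta_j-o(1)}. \tag{17}$$

At $s=s_j$ the bound is immediate for $j=0$. For $j\ge1$ it follows from the bound on $U_{j-1}(s_j)$, from (16), and from the fact that $\bar\nu$ is then carried by the bands $g\le x_j\ell$.

Thereafter, by Pascal's rule, $U_j$ is a nonnegative supermartingale apart from the deposits of seeds. A seed at $(x,s)$ adds at most $\theta^{-\xi-o(1)}$, where

$$\xi=z^\theta(s)-1+H(x,t_j-s).$$

If $s\le t^*$, the assumed bound and Lemma 4 give $\xi\le\zeta(t_j)+o(1)$. If $s>t^*$, then $H(x,h)\le h$ gives

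$$\xi\le\zeta(t^*)+(t_j-t^*-1)+o(1)\le\zeta(t_j)+o(1).$$

The expected number of seeds is $O(\ell)$. Stop the process if the assumed bound on $z^\theta$ fails. The maximal inequality then yields (17).

By (16), and by (17) for $j-1$, the mass discarded at $s_j$ is at most $\theta^{-\xi'-o(1)}$, where

$$\xi'=\zeta_j-H(x_j,t_j-s_j)=\zeta_j-\zeta(t_j)+\zeta(s_j)-1-\eta\le\zeta(s_j)-1-\eta/2 .$$

By Step 2 this is a fraction at most $\theta^{1+\eta/3}$ of $Z$. Only $O(\ell/\theta)$ trials remain, so with high probability no discarded mass is ever drawn. Hence $Z(t_j)\le2U_j(t_j)$, and $z^\theta(t_j)\le\zeta(t_j)+O(\delta)+o(1)$. Since $\delta$ is arbitrary and $z^\theta$ is increasing, the extension follows. Q.E.D.

*Proof of Theorem 2(ii).* Records are uniformly Lipschitz, so the admissible ones contain a finite $\delta/3$-net. Apply Lemma 5 to each member, with $2\eta A<\delta/3$. There is then a fixed $\Gamma$ such that, for all small $\theta$, all states, and each member of the net,

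$$P(\|z_n-\zeta\|\le\delta/3\mid\mathcal C)\ge1/2 .$$

Otherwise a sequence contradicting the lemma could be selected. The model depends only on $A$, $\lambda$, $\Gamma$, and $\theta$. The theorem follows from (13) and the coupling with the ideal model. Q.E.D.

## IV. APPLICATIONS

### A. The Deterioration of Performance

Write $r=z'$. Every nondecreasing $r$ satisfies (8), so improvement is unrestricted. Since $T(t)\ge1/[\psi(r(t))-\lambda]$, an admissible record satisfies

$$r'\ge-r\,[\,r\log(e/r)-\lambda\,] \tag{18}$$

wherever $r$ is differentiable.

This bound is attained at every level $v\in(\lambda,1]$. Put $T_0=1/[\psi(v)-\lambda]$, and let $r(t)=vT_0/(T_0+t)$ on an interval $[0,A]$ with $A<1$, short enough that $r\ge\lambda$. Substitution gives $T(t)=T_0+t$. So (8) holds, with equality for $h<t$, and $r'(0+)=-v[\psi(v)-\lambda]$.

No condition on $r$ and $r'$ alone can replace (8). After a long period at a level $v<1$ we have $T=1/[v\log(1/v)]$, and the permitted rate of decline falls to $v^2\log(1/v)$. After perfect performance on $[0,t]$ we have $T=t+1/(1-\lambda)$. Thus the longer good performance has lasted, the more slowly it can be lost.

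On longer time scales the restriction disappears. Suppose that $r$ takes values in $[\lambda,v]$ with $v<1$, and let $\kappa>0$ be the minimum of $\psi(x)-x$ on that interval. If $r$ has Lipschitz constant at most $\min(\kappa^2/4,\lambda\kappa/2)$, then $T\le2/\kappa$ and (8) holds. So any such Lipschitz pattern becomes possible when it is slowed sufficiently.

### B. Weber's Law and the Residual Term

The logarithmic scale is not peculiar to the broad gradients of Sect. III. It also arises with the distributions that Norman proposed, including the uniform gradient on $[5/6,7/6]$ that he used with his data.

**Theorem 3.** *Fix $\lambda<\alpha<1$. Let $F_0$ be exponential, and let $F_1$ be gamma with shape at least 1 and a smaller mean. Let $L(t,y)=G(t/y)$, where $G$ is supported in a compact subinterval of $(0,\infty)$ and $\int\log\xi\,dG(\xi)\ne0$. There are $q\in(0,1]$ and $c>0$, and for each small $\theta$ an interval $J$ and a function $0\le f\le1$, such that on the schedule $u=q1_J$,*

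$$\lim_nE(D_nf)^2\ge c/\ell\qquad\text{and}\qquad R(J)\ge c .$$

Thus the order of (6) cannot be improved. The equation without residual holds approximately for the individual distribution $\mu_n$, uniformly over schedules, but it does not hold uniformly for the average $I$.

*Proof.* Measure IRT's by $x=\pm\log y$, with the sign chosen so that generalization adds a bounded step $X$ of positive mean. Choose $\beta>0$ with $\varrho=Ee^{-\beta X}<1$, and $q\le1$ with $\alpha q\varrho<\lambda<\alpha q$. Define $x_0$ by $F_0(x>x_0)=\theta/\ell$. For either sign,

$$F_i(x>x_0+s)\le Ce^{-s}\theta/\ell\qquad(s\ge0,\ i=0,1). \tag{19}$$

Let $J=(x_0,x_0+b\ell]$, with $b$ to be chosen. Let $f(x)$ be the probability that a random walk with steps $X$, started at $x$, always lies above $x_0$. Then $f=0$ for $x\le x_0$. For $x>x_0$ we have $Ef(x+X)=f(x)\ge f_0>0$. Fix $\delta>0$ with $\delta/f_0\le1/2$ and $\lambda+\delta/f_0+2\delta\le\alpha q$.

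*Acquisition.* Start at $F_0$. Stop when $\mu_nf\ge\delta$ or $\mu_n(x>x_0+b\ell)>\theta^2$. Until then $p_n\le\delta/f_0$, so $\mu_nQ1\le\alpha q-2\delta$, and

$$\mu_nQf\ge\alpha q\,\mu_nf-\theta^2+af_0\theta/(2\ell).$$

Lemma 2 applies to $V_n=\mu_nf/\epsilon\le1/\theta$, with a fixed $\gamma>0$. For a large $h$, independent of $b$, the process therefore stops within $2h\ell/\theta$ trials with probability at least $3/4$.

By (19), $\varphi=\max(1,e^{(x-x_0)/2})$ satisfies $Q\varphi\le C\varphi$, with $C$ independent of $b$. By (3), $E\mu_n\varphi\le C\theta^{-3Ch}$ during these trials. For large $b$, Markov's inequality shows that the second way of stopping has probability $o(1)$.

So $\mu_nf$ reaches $\delta$ with probability at least $2/3$. Its steps are at most $\theta$, so it spends at least $\delta/(2\theta)-1$ trials in $[\delta/2,\delta)$. On these trials $D_nf\ge\delta^2/2$, by (4). When $\mu_nf$ reaches $\delta$ we have $p_n\ge q(\delta-\theta^2)$.

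*Extinction.* Start from any state, and run for $h'\ell/\theta$ trials. Let $\nu^F$ be the mass deposited during this period as multiples of $F_0$ and $F_1$, and let $\nu^L=\nu-\nu^F$. By (19), with probability at least $e^{-2Ch'}$ no response above $x_0$ is drawn from $\nu^F$.

Let $\varphi=e^{-\beta(x-x_0-b\ell)}1_{\{x>x_0\}}$, so that $1_J\le\varphi\le\theta^{-\beta b}$. Until such a draw occurs, the conditional mean of $\nu^L\varphi$ grows by a factor of at most $1+\epsilon\alpha q\varrho$ per trial. Meanwhile $Z$ grows by a factor of at least $1+\epsilon a$.

Take $h'$ large. For each trial in the second half of the period, the probability that no such draw has occurred and a response in $J$ is drawn from $\nu^L$ is then at most $\theta^2$. So, with probability at least $e^{-2Ch'}-o(1)$, there is no reinforcement in the second half. If $\lambda h'\ge8$, then $\mu_n$ is within $\theta^2$ of $F_0$ throughout the last quarter. There $p_n\le\theta$, and the subsequent process can be coupled with the acquisition phase, with failure probability $o(1)$.

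*Conclusion.* By Theorem 1, once $p_n$ has reached $q(\delta-\theta^2)$ it remains above $q\delta/2$ for at least $c\ell/\theta$ trials, except with probability $o(1)$. So for suitable $c$ and $C$, every sufficiently late stretch of $C\ell/\theta$ trials contains, with probability at least $c$:

- at least $c\ell/\theta$ trials with $p_n\le\theta$;
- at least $c/\theta$ trials with $D_nf\ge\delta^2/2$;
- at least $c\ell/\theta$ trials with $p_n\ge q\delta/2$.

By Norman's Theorem 1, $E(D_nf)^2$ and $E(p_n-Iu)^2$ converge, so their limits equal their long-run averages. These are at least $c'/\ell$ and $c'$, respectively, for some $c'>0$. Finally $\mu_n(J)=p_n/q$, so

$$R(J)=(1-\lambda)q^{-1}\lim_n\operatorname{var}p_n\ge(1-\lambda)c'.$$

Q.E.D.

## REFERENCES

Ancona, F., and Marson, A. On the attainable set for scalar nonlinear conservation laws with boundary control. *SIAM J. Control Optim.*, 1998, **36**, 290–312.

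Benaïm, M., Berah, T., and Germain, P. Selection principles for quasi-stationary distributions and reinforcement processes. arXiv:2606.25857, 2026.

Benaïm, M., Cloez, B., and Panloup, F. Stochastic approximation of quasi-stationary distributions on compact spaces and applications. *Ann. Appl. Probab.*, 2018, **28**, 2370–2416.

Börgers, T., Morales, A. J., and Sarin, R. Expedient and monotone learning rules. *Econometrica*, 2004, **72**, 383–405.

Brunet, É., and Derrida, B. Shift in the velocity of a front due to a cutoff. *Phys. Rev. E*, 1997, **56**, 2597–2604.

Champagnat, N., Méléard, S., Mirrahimi, S., and Tran, V. C. From stochastic individual-based models to free-boundary Hamilton–Jacobi equations. arXiv:2604.06516, 2026.

Del Moral, P. *Feynman–Kac formulae.* New York: Springer, 2004.

Durrett, R., and Mayberry, J. Traveling waves of selective sweeps. *Ann. Appl. Probab.*, 2011, **21**, 699–744.

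Fisher, R. A. *The genetical theory of natural selection.* Oxford: Clarendon Press, 1930.

Jeddi, A. Asymptotic behavior of some stochastic models in population dynamics: a Hamilton–Jacobi approach. arXiv:2602.20825, 2026.

Mailler, C., and Villemonais, D. Stochastic approximation on noncompact measure spaces and application to measure-valued Pólya processes. *Ann. Appl. Probab.*, 2020, **30**, 2393–2438.

Norman, M. F. An approach to free-responding on schedules that prescribe reinforcement probability as a function of interresponse time. *J. Math. Psychol.*, 1966, **3**, 235–268.

Norman, M. F. *Markov processes and learning models.* New York: Academic Press, 1972.

Rouzine, I. M., Brunet, É., and Wilke, C. O. The traveling-wave approach to asexual evolution: Muller's ratchet and speed of adaptation. *Theor. Popul. Biol.*, 2008, **73**, 24–46.

Tough, O. Selection principle for the Fleming–Viot process with drift −1. arXiv:2306.03585, 2023.
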